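\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Semistability of Nonlinear Systems with Bounded Time-Varying Delays: When A Priori Lyapunov Stability Can Be Dropped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Hui transfers semistability from a globally Lipschitz system with constant delays $h_k$ to the same system with time-varying delays $\tau_k(t)\to h_k$, provided that the latter is already known to be Lyapunov stable. In this report, we determine the bounded measurable delays for which this proviso can be dropped. Let $\varepsilon=\max_k|\tau_k-h_k|$. Semistability is inherited for every $C^1$ system if and only if $\int_0^\infty e^{\gamma t}\varepsilon(t)\,dt<\infty$ for some $\gamma>0$. Every other choice of delays destabilizes some $C^\infty$ planar system. For Lipschitz systems with one additional constant delay, the exact condition is that $\varepsilon$ eventually vanishes almost everywhere. We also give a sufficient condition adapted to a given limiting system, which requires no decay rate of $\varepsilon$ if that system is exponentially semistable. For the class of semistable Lipschitz limiting systems converging at rate $t^{-p}$, a continuous monotone bound $\varepsilon\le e^{-w}$ guarantees semistability if and only if $\int^\infty w^{-1-p}\,dt<\infty$. Finally, we prove semistability of a class of nonlinear consensus protocols when $\varepsilon$ tends to zero and is square integrable.
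\end{abstract}

\section{Introduction}

The transmission delays in a network are seldom constant, although they may settle down as time passes. If the network runs a consensus protocol, every state of agreement is an equilibrium, and so no equilibrium is asymptotically stable. The appropriate notion is then \textit{semistability} \cite{BB}, which asks that the equilibria be Lyapunov stable and that nearby solutions converge. One would like to check this property for the limiting constant delays and deduce it for the actual ones.

Hui \cite[Theorem 3.1]{Hui} proved that this deduction is valid if the time-varying system is Lyapunov stable, and extended the approach to limiting inclusions in \cite{Hui2}. The stability hypothesis is half of the desired conclusion, and it concerns the system whose delays are unknown. Its difficulty is pointed out in Remarks 3.2 and 3.4 of \cite{Hui}, where it is verified case by case with Razumikhin functions.

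Earlier perturbation results mostly rely on additional structure. Perturbations of the delays in linear equations are studied in \cite{Cooke,GHT}. Convergence under decaying forcing is proved for gradient-like systems with a {\L}ojasiewicz inequality in \cite{CJ}, and for ordinary differential equations whose distance to the equilibria decays exponentially in \cite{Saoud}. Qualitative robustness of a continuum of equilibria is studied for discrete time in \cite{Goebel}. The closest general results are shadowing theorems, which give conditions for an approximate orbit with exponentially small error to be asymptotic to a true orbit \cite{Hirsch,BH,BDPS}. It is also known that an asymptotically autonomous planar system may behave differently from its limit \cite{Thieme}. To our knowledge, the delays that preserve semistability of general nonlinear systems have not been characterized.

In this report, we give such a characterization for globally Lipschitz systems with bounded delays. Let $\varepsilon(t)=\max_k|\tau_k(t)-h_k|$. Each row below gives a necessary and sufficient condition for semistability to be inherited throughout a class, with no stability assumption on the time-varying system.
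\begin{center}
\begin{tabular}{p{6.2cm}p{6.2cm}l}
\hline
Semistable limiting systems & Exact condition & Theorem\\
\hline
$C^1$ (or $C^\infty$) & $e^{\gamma t}\varepsilon\in L^1$ for some $\gamma>0$ & \ref{main}\\
Lipschitz, with one additional constant delay & $\varepsilon=0$ a.e. on a half-line & \ref{lip}\\
Lipschitz, converging at rate $t^{-p}$ & $\int^\infty w^{-1-p}<\infty$, for a continuous monotone bound $\varepsilon\le e^{-w}$ & \ref{sharp}\\
\hline
\end{tabular}
\end{center}
The first two rows classify individual delay functions, with no monotonicity or continuity requirement. Sufficiency in the first row adapts the shadowing idea just cited, and necessity requires a counterexample built around the given delay. Sufficiency in the third row follows from a criterion for an arbitrary semistable limiting system (Theorem~\ref{part}). For exponentially semistable limits, that criterion removes the stability hypothesis for all delays $\tau_k(t)\to h_k$. We work in the full state space. When stability is already known, the theorem of \cite{Hui} has the advantage of needing no rate and of allowing an invariant constraint set.

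\section{Mathematical Preliminaries}

Let $|\cdot|$ be the Euclidean norm and let $r_+=\max\{r,0\}$. Fix an upper bound $H\ge2$ for the delays. We write $\mathcal C=C([-H,0],\R^n)$ with the supremum norm $\|\cdot\|$, and $x_t(\theta)=x(t+\theta)$. Vectors are identified with constant functions. We study the system
\begin{equation}\label{DS}
\dot x(t)=F\big(x(t),x(t-\tau_1(t)),\ldots,x(t-\tau_m(t))\big)
\end{equation}
together with its \textit{limiting system}
\begin{equation}\label{LS}
\dot z(t)=F_0(z_t):=F\big(z(t),z(t-h_1),\ldots,z(t-h_m)\big).
\end{equation}
This is the class of right-hand sides in \cite{Hui}, since a delay there may be identically zero. The following assumption is in force throughout, including in the counterexamples.

\begin{assumption}
For some $L>0$, $|F(u)-F(v)|\le L\max_k|u_k-v_k|$ for all $u,v\in(\R^n)^{m+1}$. The delays $\tau_k:[0,\infty)\to[0,H]$ are measurable, and $h_k\in[0,H]$.
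\end{assumption}

Each initial time $s\ge0$ and state $x_s\in\mathcal C$ determine a unique Carath\'eodory solution on $[s,\infty)$. Both systems have the equilibrium set $\mathcal E=\{\xi:F(\xi,\ldots,\xi)=0\}$, which contains the limit of every convergent solution. Let $\Phi_t$ be the semiflow of \eqref{LS}, and put $\Omega(\phi)=\lim_{t\to\infty}\Phi_t\phi$ when the limit exists. Define
\[
d(\phi)=\operatorname{dist}(\phi,\mathcal E),\qquad \varepsilon(t)=\max_k|\tau_k(t)-h_k|,\qquad K=L^2e^{LH}.
\]
The \textit{defect} of a solution $x$ of \eqref{DS} is $\X(t)=\dot x(t)-F_0(x_t)$.

\begin{definition}
An equilibrium $\xi$ is \textit{Lyapunov stable at time $s$} if for each $\eta>0$ there is $\delta>0$ such that $\|x_s-\xi\|<\delta$ implies $\|x_t-\xi\|<\eta$ for $t\ge s$. It is \textit{uniformly stable} if $\delta$ can be chosen independently of $s\ge0$. It is \textit{semistable} if it has a neighborhood $\mathcal U$ such that all equilibria in $\mathcal U$ are uniformly stable and all solutions starting in $\mathcal U$, at any time, converge. A system is \textit{semistable} if all its equilibria are.
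\end{definition}

Our positive results are thus uniform in the initial time. Our counterexamples violate Lyapunov stability at every fixed initial time.

For an open ball $\B\subset\mathcal C$, let $S$ be a nondecreasing function such that
\begin{equation}\label{S}
\|\Phi_t\phi-\Phi_t\psi\|\le S(t)\|\phi-\psi\|,\qquad \phi,\psi\in\B,\quad t\ge0.
\end{equation}
By Gronwall's inequality, one may always take $S(t)=e^{Lt}$.

\begin{lemma}
Let $x$ solve \eqref{DS} on $[s,\infty)$ and let $\zeta\in\mathcal E$. Then
\begin{align}
\|x_t-\zeta\|&\le e^{L(t-s)}\|x_s-\zeta\|, && t\ge s,\label{gron}\\
|\X(t)|&\le K\varepsilon(t)\,d(x_{t-H}), && \text{a.e. } t\ge s+H.\label{defect}
\end{align}
If $x_\theta\in\B$ for all $\theta\in[s,t]$, then
\begin{equation}\label{track}
\|x_t-\Phi_{t-s}x_s\|\le S(t-s)\int_s^t|\X(\theta)|\,d\theta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The bound $|\dot x(t)|\le L\|x_t-\zeta\|$ gives \eqref{gron}. Since $\zeta$ is arbitrary, $|\dot x|\le Le^{LH}d(x_{t-H})$ on $[t-H,t]$. Together with $|\X(t)|\le L\max_k|x(t-\tau_k(t))-x(t-h_k)|$, this gives \eqref{defect}.

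Next, partition $[s,t]$ by points $s_i$ with mesh $\delta$. Gronwall's inequality gives
\[
\|x_{s_{i+1}}-\Phi_{s_{i+1}-s_i}x_{s_i}\|\le e^{L\delta}\int_{s_i}^{s_{i+1}}|\X|.
\]
For small $\delta$ both states on the left lie in $\B$. Apply $\Phi_{t-s_{i+1}}$ to them, use \eqref{S}, sum over $i$, and let $\delta\to0$.
\end{IEEEproof}

The next lemma is a standard compactness argument.

\begin{lemma}\label{unif}
Let $\xi$ be semistable for \eqref{LS}. Then there is an open ball $\B$ centered at $\xi$ whose equilibria are stable for \eqref{LS} and on which $\Phi_t\to\Omega$ uniformly.
\end{lemma}

\begin{IEEEproof}
Take a closed ball $\B'\subset\mathcal U$ centered at $\xi$, and choose $\B$ so that orbits from $\B$ stay in $\B'$. The closure $\mathcal K$ of $\Phi_H\B$ is compact by the Arzel\`a--Ascoli theorem, and orbits from $\mathcal K$ stay in $\B'$. Hence $\Omega(\psi)$ exists and is stable for each $\psi\in\mathcal K$. Given $\eta>0$, continuity and stability provide a neighborhood of $\psi$ and a time after which all orbits from that neighborhood stay within $\eta$ of $\Omega(\psi)$. Those starting in $\mathcal K$ then stay within $2\eta$ of their own limits. Finitely many such neighborhoods cover $\mathcal K$.
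\end{IEEEproof}

\section{Main Results}

\subsection{General Results for Smooth Time Delay Systems}

We begin with a shadowing lemma in the spirit of \cite{Hirsch,BH,BDPS}, proved by the Lyapunov--Perron method. It uses the following facts from linear theory \cite{HV,DGVW}. Let $A\phi=A_0\phi(0)+\sum_kA_k\phi(-h_k)$ and $\Delta(\lambda)=\lambda I-A_0-\sum_kA_ke^{-\lambda h_k}$. Each right half-plane contains finitely many zeros of $\det\Delta$. Suppose that none has real part $-\mu$, and let $Y(t)$ be the sum of the residues of $e^{\lambda t}\Delta(\lambda)^{-1}$ in $\operatorname{Re}\lambda>-\mu$. Then $Y$ is an exponential polynomial solving $\dot u=Au_t$ on $\R$. The fundamental solution $X$, with $X(0)=I$ and $X(t)=0$ for $t<0$, satisfies $X(t)-Y(t)=O(e^{-\mu't})$ as $t\to\infty$ for some $\mu'>\mu$.

\begin{lemma}\label{shadow}
Let $F$ be $C^1$, $\zeta\in\mathcal E$, and $\gamma>0$. There are $\mu\in(0,\gamma)$ and $\rho,C>0$ with the following property. Suppose that $x$ solves \eqref{DS} on $[a,b)$, where $b\le\infty$, that $\|x_t-\zeta\|\le\rho$ there, and that
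\[
\|\X\|_\mu:=\int_a^be^{\mu(t-a)}|\X(t)|\,dt\le\rho/C.
\]
Then \eqref{LS} has a solution $z$ with $\|x_t-z_t\|\le Ce^{-\mu(t-a)}\|\X\|_\mu$ for $t\in[a,b)$.
\end{lemma}

\begin{IEEEproof}
Let $A=DF_0(\zeta)$, and choose $\mu\in(0,\gamma)$ so that no zero of $\det\Delta$ has real part $-\mu$. For some $\nu,C_0>0$, the function $G=X-Y$ satisfies $|G(t)|\le C_0e^{-\mu t-\nu|t|}$ on $\R$. If $\|q\|_\mu<\infty$, then $u(t)=\int_a^bG(t-s)q(s)\,ds$ is continuous and solves $\dot u=Au_t+q$ on $[a,b)$. The bound on $G$ gives
\[
\sup_{a\le t<b}e^{\mu(t-a)}\|u_t\|\le C_1\|q\|_\mu,\qquad
\int_a^be^{\mu(t-a)}\|u_t\|\,dt\le C_1\|q\|_\mu,
\]
with $C_1$ independent of $a$ and $b$. Put $C=2C_1$. Choose $\rho$ so that $N=F_0-A$ has Lipschitz constant at most $1/C$ on the closed ball of radius $2\rho$ about $\zeta$. The map
\[
q\longmapsto\big(t\mapsto-\X(t)+N(x_t+u_t)-N(x_t)\big)
\]
sends the ball $\|q\|_\mu\le2\|\X\|_\mu$ into itself and is a contraction with constant $1/2$. At its fixed point, $z=x+u$ solves \eqref{LS} and satisfies the estimate.
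\end{IEEEproof}

We can now state the main theorem. It involves the condition
\begin{equation}\label{E}
\int_0^\infty e^{\gamma t}\varepsilon(t)\,dt<\infty\quad\text{for some }\gamma>0.
\end{equation}

\begin{theorem}\label{main}
Fix the delays $\tau_k$ and the constants $h_k$. Semistability of \eqref{LS} implies semistability of \eqref{DS} for all $n$ and all $C^1$ maps $F$ if and only if \eqref{E} holds. More precisely:
\begin{enumerate}
\item[(i)] If \eqref{E} holds and $F$ is $C^1$, then every semistable equilibrium $\xi$ of \eqref{LS} is semistable for \eqref{DS}. Each solution of \eqref{DS} starting sufficiently near $\xi$ approaches a solution of \eqref{LS} exponentially.
\item[(ii)] If \eqref{E} fails, there is a $C^\infty$ map $F$, with state $(r,y)\in\R^2$ and $\mathcal E=\{0\}\times\R$, such that \eqref{LS} is semistable and all its solutions converge, whereas every solution of \eqref{DS} with $r>0$ at its initial time is unbounded.
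\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of (i)]
Let $\zeta$ be a stable equilibrium of \eqref{LS}, take $\mu,\rho,C$ from Lemma~\ref{shadow}, and let $0<\eta\le\rho$. Choose $\delta\le\eta$ so that solutions of \eqref{LS} starting within $\delta$ of $\zeta$ stay within $\eta/2$. Choose $a_0\ge0$ with
\[
CK\eta\int_{a_0}^\infty e^{\gamma t}\varepsilon(t)\,dt\le\delta/4.
\]
Suppose $\|x_s-\zeta\|\le\frac14\delta e^{-L(a_0+H)}$, and put $a=\max\{a_0,s+H\}$. By \eqref{gron}, $\|x_t-\zeta\|\le\delta/4$ on $[s,a]$. Let $b\in(a,\infty]$ be the first time at which $\|x_t-\zeta\|=\eta$.

By \eqref{defect}, $C\|\X\|_\mu\le\delta/4$ on $[a,b)$. Lemma~\ref{shadow} gives a solution $z$ of \eqref{LS} with $\|x_t-z_t\|\le\frac14\delta e^{-\mu(t-a)}$ there. Since $\|z_a-\zeta\|\le\delta/2$, we obtain $\|x_t-\zeta\|\le3\eta/4$ on $[a,b)$. Hence $b=\infty$, and $\zeta$ is uniformly stable for \eqref{DS}.

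This applies to all equilibria near $\xi$. For $\zeta=\xi$ and small $\eta$, the solution $z$ converges, and therefore so does $x$.
\end{IEEEproof}

In the system used for (ii), $r$ is a slow clock. At each of infinitely many stages, the dynamics compress an interval of $y$-values and then undo the compression exactly. Between these two operations, the delay mismatch pushes $y$ across the compressed interval.

\begin{IEEEproof}[Proof of (ii)]
Condition \eqref{E} fails for at least one of the functions $|\tau_k-h_k|$. We use only that delay and drop its index. For each $\gamma>0$ there are arbitrarily large $T$ with
\begin{equation}\label{big}
\int_T^{T+1}|\tau(t)-h|^2\,dt\ge e^{-\gamma T},
\end{equation}
since otherwise the Cauchy--Schwarz inequality would give \eqref{E} for this delay.

\textit{Step 1: the system.} For $j\ge1$ put
\[
\rho_j=2^{-j},\quad l_j=\rho_j/16,\quad \lambda_j=2^{-j^2},\quad J_j=[\rho_j-4l_j,\rho_j+4l_j].
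\]
The intervals $J_j$ are disjoint. Let $y_1=0$, $y_{j+1}=y_j+\pi/j$, and $c_j=(y_j+y_{j+1})/2$. Fix a smooth $\chi:\R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. With $u=(r-\rho_j)/l_j$, define
\[
a_j(r)=\lambda_j[\chi(u-2)-\chi(u+2)],\qquad b_j(r)=\lambda_j\chi(u).
\]
We will choose a nonincreasing sequence $0<\kappa_j\le\lambda_j$. Let $\kappa$ be the odd function that equals $\kappa_j$ on $J_j$ and $\kappa_1$ to the right of $J_1$. On each gap between the $J_j$, let it be an affine copy of one fixed smooth monotone step that is constant near its ends. Consider
\begin{align*}
\dot r&=-\kappa(r),\\
\dot y&=\sum_{j\ge1}\Big[-a_j(r)\sin\big(j(y-c_j)\big)
+b_j(r)\sin^2\big(r(t-\tau(t))-r-h\kappa_j\big)\Big],
\end{align*}
where variables without an argument are evaluated at $t$. Derivatives of order $N$ of the $j$th summand, and of $\kappa$ on the $j$th gap, are $O(\lambda_j2^{Nj})$. Hence the right-hand side is $C^\infty$ and globally Lipschitz. Its equilibrium set is $\{0\}\times\R$.

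\textit{Step 2: the clock.} Let $R$ solve $\dot R=-\kappa(R)$ on $\R$ with $R(0)=1$. It reaches $\rho_j$ at time $T_j=\int_{\rho_j}^1dr/\kappa(r)$. This time depends only on $\kappa_1,\ldots,\kappa_j$, is continuous in $\kappa_j$, and lies between $l_j/\kappa_j$ and $1/\kappa_j$. Inductively, we can therefore choose $\kappa_j$ arbitrarily small so that \eqref{big} holds with $T=T_j$ and $\gamma=\lambda_jl_j/2$. Writing $\Lambda_j=\lambda_jl_j/\kappa_j$, we may thus arrange that
\begin{equation}\label{choice}
\int_{T_j}^{T_j+1}|\tau-h|^2\ge e^{-\Lambda_j/2},\qquad
(j+H)\kappa_j\le\frac{l_j}2,\qquad
\lambda_j\kappa_j^2\ge16e^{-\Lambda_j/2}.
\end{equation}
Suppose that $b_j(r(t))\ne0$ and that at least $H$ time units have elapsed since the initial time. Then $r\in J_j$ throughout $[t-H,t]$, so the argument of $\sin^2$ equals $\kappa_j(\tau(t)-h)$.

\textit{Step 3: the limiting system.} Here the terms with $b_j$ vanish after time $H$. While $r\in J_j$, the variable $\vartheta=j(y-c_j)$ then obeys $\dot\vartheta=-ja_j(r)\sin\vartheta$. It follows the flow of $\vartheta'=-\sin\vartheta$ for the signed time $j\int a_j(r(t))\,dt$, which is zero over a complete passage through $J_j$. Thus a complete passage returns $y$ to its entry value. During any passage $y$ moves by at most $\pi/j$, because $\vartheta$ cannot cross a multiple of $\pi$.

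Consequently $y$ converges, and $r(H)\le\max J_j$ implies $|y(t)-y(H)|\le2\pi/j$ for all $t\ge H$. Also $|r|$ decreases to zero. Together with \eqref{gron} on $[0,H]$, this shows that all solutions converge and all equilibria are stable.

\textit{Step 4: the time-varying system.} If $r>0$ initially, then $r(t)=R(t+\sigma)$ thereafter, for some $\sigma\in\R$. By \eqref{choice}, $b_j(r(t))=\lambda_j$ on $[T_j,T_j+1]$ for all large $j$. Take such a $j$, and suppose that $y\ge y_j$, that is, $\vartheta\ge-\pi/2$, when $r$ enters $J_j$.

As $u$ decreases from $3$ to $1$, $\vartheta$ follows the flow of $\vartheta'=-\sin\vartheta$ for the time $B=j\Lambda_j\int\chi\ge\Lambda_j$. This flow preserves order and maps $\pm\pi/2$ to $\pm\vartheta_*$, where
\[
\vartheta_*=2\arctan e^{-B}\le2e^{-\Lambda_j}.
\]
While $|u|\le1$, $\vartheta$ is nondecreasing. By \eqref{choice} and the bound $\sin^2v\ge v^2/4$ for $|v|\le1$, it gains at least
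\[
\tfrac14\lambda_j\kappa_j^2e^{-\Lambda_j/2}\ge4e^{-\Lambda_j}\ge2\vartheta_*.
\]
Thus $\vartheta\ge\vartheta_*$ at $u=-1$. As $u$ decreases to $-3$, the first flow is reversed, and so $\vartheta\ge\pi/2$ at the exit. This means that $y\ge y_{j+1}$ when $r$ enters $J_{j+1}$.

The system is invariant under $y\mapsto y+2\pi$, so we may assume that the entry inequality holds for one large $j$. It then holds for all larger $j$. Since $y_j\to\infty$, the solution is unbounded.
\end{IEEEproof}

\begin{example}
The delay $\tau(t)=1+e^{-t/\ln(2+t)}$ tends to $h=1$ faster than $e^{-t^a}$ for every $a<1$. By Theorem~\ref{main}, it still makes every equilibrium of some smooth semistable system unstable. On the other hand, a bounded delay that equals $h$ outside the intervals $[j,j+2^{-j}]$ satisfies \eqref{E}, even though it need not converge.
\end{example}

\subsection{General Results for Lipschitz Time Delay Systems}

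Without differentiability, no rate of convergence of the delays works for all systems.

\begin{theorem}\label{lip}
Fix $\tau_k$ and $h_k$, $k=1,\ldots,m$, and append the constant delay $\tau_{m+1}\equiv h_{m+1}=2$. Semistability of \eqref{LS} implies semistability of \eqref{DS} for all $n$ and all globally Lipschitz $F$ if and only if $\varepsilon=0$ almost everywhere on some half-line. Otherwise, the conclusion of Theorem~\ref{main}(ii) holds with a Lipschitz $F$.
\end{theorem}

\begin{IEEEproof}
If $\varepsilon=0$ a.e. on $[a,\infty)$, the two systems agree after time $a$, and \eqref{gron} controls the earlier interval. Otherwise some $|\tau-h|=|\tau_k-h_k|$ does not vanish a.e. on any half-line. Choose $T_j$ and $Q_j$ inductively so that $T_1\ge3$, $T_{j+1}\ge6Q_j$, and
\[
\mu_j:=\frac1H\int_{T_j}^{T_j+1}|\tau-h|>0,\qquad Q_j\ge8\big(T_j^2+\log_2(1/\mu_j)\big).
\]
The intervals $I_j=[1/Q_j,3/T_j]$ are disjoint, so
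\[
b(r)=\sum_{j\ge1}j^{-1}\min\{1/Q_j,\operatorname{dist}(r,\R\setminus I_j)\}
\]
is Lipschitz. Let $\Psi_t$ be the flow of the first equation in the globally Lipschitz system
\begin{align*}
\dot r&=-r\min\{|r|,1\},\\
\dot y&=\min\big\{b(r),\ 2|y-y(t-2)|+|\Psi_h(r(t-\tau(t)))-r|\big\}.
\end{align*}
For $0<r\le1$, the quantity $1/r$ grows at unit speed. A passage through $I_j$ therefore increases $y$ by at most $1/j$. Each gap between these intervals takes more than two time units to cross, and $y$ is constant there.

In the limiting system, the last absolute value vanishes after time $H$. Once a complete gap has been crossed after that time, $y$ stays constant forever, by uniqueness. In particular, if $r(H)\le3/T_j$, then $y$ gains at most $1/j$ after time $H$. Hence all solutions converge and all equilibria are stable.

In the time-varying system, a solution with $r>0$ eventually has $r(t)=1/(t+\sigma)$. For large $j$, we have $b(r(t))=\nu_j:=1/(jQ_j)$ on $[T_j,Q_j/4]$. On $[T_j,T_j+1]$, the last absolute value is at least $|\tau-h|/(4T_j^2)\ge\nu_j|\tau-h|/H$. Since $y$ is nondecreasing, its increments $\delta_i=y(T_j+i+1)-y(T_j+i)$ satisfy
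\[
\delta_0\ge\nu_j\mu_j,\qquad \delta_{i+1}\ge\min\{\nu_j,2\delta_i\}\quad\text{if }T_j+i+2\le Q_j/4.
\]
Thus $\delta_i=\nu_j$ for at least $Q_j/4-T_j-\log_2(1/\mu_j)-2\ge Q_j/8$ values of $i$. The passage through $I_j$ increases $y$ by at least $1/(8j)$, and so $y\to\infty$.
\end{IEEEproof}

For Lipschitz systems, the admissible mismatch must therefore depend on the limiting system. Let $\xi$ be semistable for \eqref{LS}, let $\B$ be a ball as in Lemma~\ref{unif}, and let $S$ satisfy \eqref{S}. By that lemma, there is a nonincreasing function $\beta\ge0$ tending to zero such that
\begin{equation}\label{beta}
\|\Phi_t\phi-\Omega(\phi)\|\le\tfrac14d(\phi)+\beta(t),\qquad\phi\in\B,\quad t\ge0.
\end{equation}
We call $\xi$ \textit{exponentially semistable} if, for some such ball, the left-hand side is at most $Me^{-\lambda t}d(\phi)$ with $M,\lambda>0$. In that case $\beta$ can be chosen to vanish for large $t$.

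\begin{theorem}\label{part}
Let $\xi$ be semistable for \eqref{LS}, with $S$ and $\beta$ as above. Suppose there are times $0\le t_0<t_1<\cdots$ with $t_{j+1}-t_j\ge H$ such that
\begin{equation}\label{P}
\sum_{j\ge0}\beta(t_{j+1}-t_j)<\infty,\qquad
KS(t_{j+2}-t_j)\int_{t_j}^{t_{j+2}}\varepsilon\le\frac18\quad(j\ge0).
\end{equation}
Then $\xi$ is semistable for \eqref{DS}.
\end{theorem}

\begin{IEEEproof}
Call the intervals $[t_j,t_{j+1}]$ windows. Fix an equilibrium $\zeta\in\B$, and let $\eta>0$ be so small that the closed $\eta$-ball about $\zeta$ lies in $\B$.

\textit{Step 1: a fixed number of windows.} Choose $\delta\le\eta/2$ so that solutions of \eqref{LS} starting within $\delta$ of $\zeta$ stay within $\eta/2$. Let $s\in[t_j,t_{j+1}]$ and $\|x_s-\zeta\|<\delta e^{-LH}$. Then $\|x_t-\zeta\|<\delta$ on $[s,s+H]$. Apply \eqref{track} from time $s+H$, together with \eqref{defect} and \eqref{P}. For $t\le t_{j+1}$, this gives $\|x_t-\zeta\|\le\eta/2+\eta/8$ as long as the distance has not exceeded $\eta$. Hence the distance stays below $\eta$ on $[s,t_{j+1}]$.

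The number $\delta$ does not depend on $j$ or $s$. By iteration, solutions starting sufficiently close to $\zeta$ stay as close as we wish over any fixed number of windows, uniformly in the initial time.

\textit{Step 2: the remaining windows.} Let $x$ start in $\B$ no later than $t_{N-1}$. Let $t^*\le\infty$ be its first exit time from $\B$, and assume $t^*>t_{N+1}$. Put
\[
b_N=\sum_{j\ge N}\beta(t_{j+1}-t_j),\qquad
D_j=\sup\{d(x_t):t\in[t_j,t_{j+1}],\ t<t^*\},
\]
with $D_j=0$ if the set is empty. Let $j\ge N$, $t\in[t_{j+1},t_{j+2}]$, and $t<t^*$. Comparing $x_t$ with $\Phi_{t-t_j}x_{t_j}$ and using \eqref{defect}, \eqref{track}, \eqref{beta}, and \eqref{P}, we obtain
\begin{equation}\label{Ej}
\|x_t-\Omega(x_{t_j})\|\le E_j:=\beta(t_{j+1}-t_j)+\tfrac14D_j+\tfrac18(D_{j-1}+D_j+D_{j+1}).
\end{equation}
Since $\Omega(x_{t_j})\in\mathcal E$, it follows that $D_{j+1}\le E_j$. Therefore, for every $M\ge N$,
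\[
\sum_{j=N}^ME_j\le b_N+\frac58\Big(D_{N-1}+D_N+\sum_{j=N}^ME_j\Big),
\]
and so $\sum_{j\ge N}E_j\le3(b_N+D_{N-1}+D_N)$. By \eqref{Ej}, the oscillation of $x_t$ on $[t_{j+1},t_{j+2}]\cap[0,t^*)$ is at most $2E_j$. Hence
\begin{equation}\label{tail}
\|x_t-x_{t_{N+1}}\|\le6(b_N+D_{N-1}+D_N),\qquad t_{N+1}\le t<t^*,
\end{equation}
and $x_t$ converges if $t^*=\infty$.

\textit{Step 3: conclusion.} Choose $N_0\ge1$ with $6b_{N_0}\le\eta/2$. For an initial time $s$, let $N\ge N_0$ be the least index with $t_{N-1}\ge s$. The interval $[s,t_{N+1}]$ is covered by $[0,t_0]$ and at most $N_0+3$ windows. By \eqref{gron} and Step 1, $\|x_t-\zeta\|\le\eta/30$ on this interval whenever $\|x_s-\zeta\|$ is below a threshold independent of $s$. Now \eqref{tail} gives $\|x_t-\zeta\|\le28\eta/30$ for all $t<t^*$. Thus $t^*=\infty$, $\zeta$ is uniformly stable, and solutions starting near $\zeta$ converge.
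\end{IEEEproof}

\begin{remark}
Since $\beta\to0$, the first condition in \eqref{P} can always be met. Hence each semistable equilibrium of a Lipschitz system tolerates all mismatches below some positive function of time. By Theorem~\ref{lip}, no single positive function serves all such systems.
\end{remark}

\begin{corollary}\label{cor}
Let $\xi$ be semistable for \eqref{LS}, with $S$ and $\beta$ as above, and let $p>0$. Each of the following conditions implies that $\xi$ is semistable for \eqref{DS}.
\begin{enumerate}
\item[(i)] For some $T\ge H$, $\beta(T)=0$ and $\limsup_{t\to\infty}\int_t^{t+2T}\varepsilon<1/(8KS(2T))$. In particular, it suffices that $\xi$ be exponentially semistable and $\tau_k(t)\to h_k$ for all $k$.
\item[(ii)] $\beta(t)=O(t^{-p})$, $S$ is bounded, and $\varepsilon\in L^{1+p}$.
\item[(iii)] $\beta(t)=O(t^{-p})$ and $\varepsilon\le e^{-w}$, where $w:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing and $\int_0^\infty w^{-1-p}<\infty$.
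\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (i), take $t_j=t_0+jT$ with $t_0$ large.

For (ii), let $\bar\varepsilon=\varepsilon+1/(1+t)\in L^{1+p}\setminus L^1$. Choose the windows so that $\bar\varepsilon$ has integral $c=1/(16K\sup S)$ on each. H\"older's inequality gives $c^{1+p}(t_{j+1}-t_j)^{-p}\le\int_{t_j}^{t_{j+1}}\bar\varepsilon^{1+p}$, which is summable. Theorem~\ref{part} applies after finitely many windows are discarded.

For (iii), take $S(t)=e^{Lt}$ and choose $c$ so that $2^{i+1}KH\exp(2^{i+1}LH-c2^i)\le1/8$ for all $i\ge0$. Let $s_i$ be the length of the interval $\{t:w(t)<c2^i\}$. By Tonelli's theorem,
\[
\sum_is_i2^{-i(1+p)}=\int_0^\infty\sum_{i:\,c2^i>w(t)}2^{-i(1+p)}\,dt\le C\int_0^\infty w^{-1-p}<\infty.
\]
Start at $t_0=s_0$. For $i=0,1,\ldots$ in turn, lay down windows of length $2^iH$ until one has been placed that starts at or after $s_{i+1}$. Any pair of consecutive windows whose larger length is $2^iH$ starts at or after $s_i$, which gives the second condition in \eqref{P}. There are at most $2+s_{i+1}/(2^iH)$ windows of length $2^iH$, which gives the first.
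\end{IEEEproof}

The integral test in (iii) is also necessary.

\begin{theorem}\label{sharp}
Let $p>0$ and let $w:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. The bound $\varepsilon\le e^{-w}$ preserves semistability for every globally Lipschitz system and every semistable equilibrium with $\beta(t)=O(t^{-p})$ if and only if $\int_0^\infty w^{-1-p}<\infty$.

If the integral diverges, there is a planar counterexample with $\mathcal E=\{0\}\times\R$, $h=1$, and the single delay $\tau=1-e^{-w}$. Its limiting system is semistable and satisfies $\|\Phi_t\phi-\Omega(\phi)\|=O(t^{-p})$ uniformly for $d(\phi)\le1$. No equilibrium of \eqref{DS} is Lyapunov stable at any initial time.
\end{theorem}

\begin{IEEEproof}
By Corollary~\ref{cor}(iii), only the counterexample is needed.

\textit{Step 1: the system.} For $j\ge0$ put
\[
U_j=2^{j/p},\qquad s_j=\min\big\{U_j^{1+p},\operatorname{meas}\{w\le U_j\}\big\},\qquad \ell_j=1+\tfrac12(s_j-s_{j-1}),
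\]
where $s_{-1}=0$. We have $\sum s_jU_j^{-1-p}=\infty$. This is clear if $s_j=U_j^{1+p}$ infinitely often. Otherwise all the measures are finite, and it follows from
\[
\sum_j\operatorname{meas}\{w\le U_j\}\,U_j^{-1-p}\ge\int_0^\infty(2^{1/p}w)^{-1-p}=\infty.
\]
Writing $s_j$ as the sum of its increments and summing the resulting geometric series, we obtain
\begin{equation}\label{div}
\sum_j\ell_j2^{-j(1+1/p)}=\infty.
\end{equation}

Let $I_j=[2^{-j-1},2^{-j}]$. Set $\kappa(r)=r$ outside $(0,1]$ and at the endpoints of each $I_j$. Set $\kappa(r)=r/\ell_j$ on the middle third of $I_j$, and interpolate affinely on the outer thirds. Then $\kappa$ has Lipschitz constant at most $6$, and $r/\ell_j\le\kappa(r)\le r$ on $I_j$. Let $\Psi_t$ be the flow of $\dot r=-\kappa(r)$, and let $R(t)=\Psi_t(1)$. The time that $R$ spends in $I_j$ lies between $\ell_j\ln(5/4)$ and $\ell_j$. So $R$ has crossed $I_j$ by the time
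\[
\theta_j:=\sum_{i\le j}\ell_i=j+1+s_j/2.
\]
Define $g$ to be zero for $r\le0$, constant for $r\ge1$, and affine on each $I_j$, with
\[
g(2^{-j})=g_j:=\frac{e^{-6-w(\theta_j)}\,2^{-j-1}}{1+s_j}.
\]
This function is nondecreasing and Lipschitz. Consider the globally Lipschitz system
\begin{gather*}
\dot r=-\kappa(r)-v,\qquad \dot y=\min\{r_+,1\}^{1+1/p},\\
v=\min\big\{r_+,\ 2e^6\big[\Psi_1(r(t-\tau(t)))-r+g(r)\big]_+\big\}.
\end{gather*}

\textit{Step 2: the time-varying system.} Let $\sigma\ge0$ and $r(t)=R(t+\sigma)$, including on the initial interval. If $t\ge0$ and $r=r(t)\in I_j$, then $t\le\theta_j$. Since $\kappa(\Psi_sr)\ge e^{-6s}\kappa(r)$ for $s\ge0$,
\[
r-\Psi_1(r(t-\tau(t)))=r-\Psi_{\varepsilon(t)}(r)\ge e^{-6-w(t)}\kappa(r)\ge g_j\ge g(r).
\]
Thus $v=0$, and $r$ solves the first equation. By \eqref{div}, $y\to\infty$. Since $\sigma$ is arbitrarily large and the initial value of $y$ is arbitrary, no equilibrium is stable at any initial time.

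\textit{Step 3: the limiting system.} If $r(0)\le0$, then $r(t)=r(0)e^{-t}$ and $y$ is constant. If $r(0)>1$, then $r$ reaches $1$ in finite time. Let $0<r(0)\le1$. Then $r$ is positive and decreasing, and $r\le R$.

Fix $t\ge1$. The function $q(s)=\Psi_{s-t+1}(r(t-1))-r(s)$ is nonnegative on $[t-1,t]$ and satisfies $\dot q\ge-6q+v$. Hence $q(t)\ge e^{-6}\int_{t-1}^tv$, and
\[
v(t)\ge\min\Big\{r(t),\ 2\int_{t-1}^tv+g(r(t))\Big\}.
\]
By induction and the monotonicity of $r$ and $g$, $v(t)\ge\min\{r(t),2^ig(r(t))\}$ for all integers $i\ge0$ and $t\ge i+1$. Therefore $\dot r\le-r$ whenever $r\ge2^{-j}$ and $t\ge2+\log_2(1/g_j)$. Combining this with $r\le R$, we see that $r\le2^{-j}$ by the time
\[
\min\{\theta_j,\ 2+j+\log_2(1/g_j)\}.
\]
This minimum is $O(U_j)$. Indeed, if $\theta_j\le s_j$, then $w(\theta_j)\le U_j$, and $s_j\le U_j^{1+p}$ gives $\log_2(1/g_j)=O(U_j)$. If $\theta_j>s_j$, then $\theta_j<2j+2$.

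It follows that $r(t)\le\min\{r(0),Ct^{-p}\}$, with $C$ independent of the initial function. Hence $y$ converges at rate $O(t^{-p})$. By dominated convergence, its total increase tends to zero with $r(0)$. This proves semistability and the stated rate.
\end{IEEEproof}

\begin{example}
For Lipschitz limiting systems converging at rate $t^{-p}$, the bound $\varepsilon(t)\le\exp(-(1+t)^a)$ guarantees semistability exactly when $a>1/(1+p)$.
\end{example}

\subsection{Specialization to the Consensus Problem with Square Integrable Mismatch}

A dissipation inequality allows much slower convergence of the delays. Consider the protocol
\begin{equation}\label{net}
\dot x(t)=f(x(t))+\sum_{k=1}^mg_k(x(t-\tau_k(t))),
\end{equation}
where $f(x)=[f_1(x_1),\ldots,f_n(x_n)]^{\rm T}$ and the $g_k$ are globally Lipschitz. Let $\one=[1,\ldots,1]^{\rm T}$. For $\alpha\in\R$, write $\tilde f=f-f(\alpha\one)$ and $\tilde g_k=g_k-g_k(\alpha\one)$. For a diagonal matrix $P\ge0$, let $|v|_P^2=v^{\rm T}Pv$, and let $P^{\rm D}$ be obtained by inverting the nonzero entries.

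\begin{theorem}\label{cons}
Assume that each $f_i$ is strictly decreasing and that $\mathcal E=\R\one$. Assume that there are diagonal matrices $P>0$ and $P_k\ge0$ such that, for all $x$, $\alpha$, and $k$,
\begin{equation}\label{diss}
P_k^{\rm D}P_kg_k=g_k,\qquad P\sum_kP_k^{\rm D}\le I,\qquad
\sum_k|\tilde g_k(x)|_{P_k}^2\le|\tilde f(x)|_P^2.
\end{equation}
If $\varepsilon(t)\to0$ and $\varepsilon\in L^2$, then \eqref{net} is semistable and every solution converges to a multiple of $\one$.
\end{theorem}

\begin{IEEEproof}
We use a Lyapunov--Krasovskii functional of the type employed for constant delays in \cite{CHHR}. With $P=\operatorname{diag}(p_i)$, let
\[
V(\phi)=-2\sum_ip_i\int_\alpha^{\phi_i(0)}\tilde f_i(u)\,du+\sum_k\int_{-h_k}^0|\tilde g_k(\phi(\theta))|_{P_k}^2\,d\theta.
\]
Below, $C$ denotes constants independent of the solution and of its initial time. The first sum in $V$ is positive definite and radially unbounded in $\phi(0)-\alpha\one$. Since the $f_i$ are monotone and Lipschitz, $|\tilde f(\phi(0))|^2\le CV(\phi)$. Also $V(\phi)\le C\|\phi-\alpha\one\|^2$.

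Put $G=\sum_k\tilde g_k(x(t-h_k))$, so that $F_0(x_t)=\tilde f+G$ with $\tilde f=\tilde f(x(t))$. The first two conditions in \eqref{diss} and the Cauchy--Schwarz inequality in each coordinate give $|G|_P^2\le\sum_k|\tilde g_k(x(t-h_k))|_{P_k}^2$. With the third condition, we obtain along \eqref{net}
\begin{equation}\label{Vdot}
\dot V\le-2\tilde f^{\rm T}P(\tilde f+G+\X)+|\tilde f|_P^2-|G|_P^2
\le-|F_0(x_t)|_P^2+C\sqrt V\,|\X|.
\end{equation}

Let $s$ be the initial time and let $s+H\le a<b<\infty$. Let $M$ be the uncentered Hardy--Littlewood maximal function of $|\dot x|$ restricted to $[a-H,b]$. For $t\in[a,b]$,
\[
|x(t-\tau_k(t))-x(t-h_k)|\le\varepsilon(t)M(t-h_k).
\]
The maximal operator is bounded on $L^2(\R)$. Hence
\[
\|\X\|_{L^1(a,b)}+\|\X\|_{L^2(a,b)}\le\eta(a)\|\dot x\|_{L^2(a-H,b)},
\]
where $\eta(a)=C(\|\varepsilon\|_{L^2(a,\infty)}+\sup_{t\ge a}\varepsilon(t))\to0$. Put
\[
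J=\|\dot x\|_{L^2(a-H,a)},\qquad Z=\max\Big\{\sup_{a\le t\le b}V(x_t),\ \int_a^b|F_0(x_t)|_P^2\,dt\Big\}.
\]
If $\eta(a)\le1/2$, the identity $\dot x=F_0(x_t)+\X$ gives $\|\dot x\|_{L^2(a-H,b)}\le C(\sqrt Z+J)$. Integration of \eqref{Vdot} then yields
\[
Z\le V(x_a)+C\eta(a)\sqrt Z(\sqrt Z+J).
\]
Thus there is a fixed $a_0$ such that $Z\le2V(x_a)+J^2$ whenever $a\ge a_0$. Taking $a=\max\{a_0,s+H\}$ and using \eqref{gron}, we get $Z\le C\|x_s-\alpha\one\|^2$ for all $b$.

Consequently, every equilibrium is uniformly stable, every solution is bounded, and both $\dot x$ and $F_0(x_t)$ are square integrable. Choose $t_i\to\infty$ so that $F_0(x_{t_i})\to0$ and $x(t_i)$ converges. Since $\dot x\in L^2$, the segments $x_{t_i}$ converge to a constant function, which is an equilibrium. Its uniform stability forces the whole solution to converge to it.
\end{IEEEproof}

\begin{remark}
When all $f_i$ are strictly decreasing, the algebraic hypotheses of \cite[Theorem 3.4]{Hui} imply \eqref{diss}. The second condition is obtained by testing the last inequality of that theorem on vectors differing from $\alpha\one$ in one coordinate. In this case, square integrability of the mismatch replaces the stability assumption made there.

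We do not assert the formula for the consensus value in \cite{Hui}, because it can fail for time-varying delays. For $\dot x(t)=-x(t)+x(t-\min\{t,1\})$ with $x_0=\phi$, the solution equals $\phi(0)$ for all $t\ge0$. The formula gives $\frac12(\phi(0)+\int_{-1}^0\phi)$.
\end{remark}

\begin{example}
Let $\sigma$ be strictly increasing and globally Lipschitz. Let $W$ have spectral norm at most one and $\ker(I-W)=\R\one$. The network
\[
\dot x_i(t)=-\sigma(x_i(t))+\sum_jW_{ij}\,\sigma(x_j(t-\tau_i(t)))
\]
satisfies \eqref{diss} with $P=I$ and the coordinate projections $P_i$. It is therefore semistable whenever $\varepsilon(t)=O(t^{-a})$ for some $a>1/2$. The weights may have either sign, and $\sigma'$ may vanish, as for $\sigma(u)=u^3/(1+u^2)$.
\end{example}

\section{Conclusion}

We have determined when the a priori stability hypothesis can be removed from the limiting delay system method for globally Lipschitz systems with bounded delays. For the $C^1$ class, the exact condition is exponential integrability of the delay mismatch. For the Lipschitz class, the admissible mismatch depends on the limiting system. An integral test is exact for polynomial convergence and monotone bounds, and no rate is needed under exponential semistability. We have not determined the exact condition for real analytic systems, and we do not claim that the conditions in Corollary~\ref{cor}(ii) and Theorem~\ref{cons} are necessary.

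\begin{thebibliography}{99}
\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria,'' \textit{SIAM J. Control Optim.}, vol. 42, pp. 1745--1775, 2003.
\bibitem{Hui} Q. Hui, ``Semistability of nonlinear systems having a continuum of equilibria and time-varying delays,'' arXiv:1001.2019, 2010.
\bibitem{Hui2} Q. Hui, ``Semistability of retarded functional differential equations,'' in \textit{Proc. Amer. Control Conf.}, 2011.
\bibitem{Cooke} K. L. Cooke, ``Linear functional differential equations of asymptotically autonomous type,'' \textit{J. Differential Equations}, vol. 7, 1970.
\bibitem{GHT} I. Gy\H{o}ri, F. Hartung, and J. Turi, ``Preservation of stability in delay equations under delay perturbations,'' \textit{J. Math. Anal. Appl.}, vol. 220, pp. 290--312, 1998.
\bibitem{CJ} R. Chill and M. A. Jendoubi, ``Convergence to steady states in asymptotically autonomous semilinear evolution equations,'' \textit{Nonlinear Anal.}, vol. 53, 2003.
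\bibitem{Saoud} H. Saoud, ``Equilibria in motion: Stability, tracking, and convergence,'' arXiv:2606.28422, 2026.
\bibitem{Goebel} R. Goebel, ``Robustness of stability through necessary and sufficient Lyapunov-like conditions for systems with a continuum of equilibria,'' \textit{Systems Control Lett.}, vol. 65, 2014.
\bibitem{Hirsch} M. W. Hirsch, ``Asymptotic phase, shadowing and reaction-diffusion systems,'' in \textit{Differential Equations, Dynamical Systems, and Control Science}. Marcel Dekker, 1994.
\bibitem{BH} M. Bena\"{\i}m and M. W. Hirsch, ``Asymptotic pseudotrajectories and chain recurrent flows, with applications,'' \textit{J. Dynam. Differential Equations}, vol. 8, 1996.
\bibitem{BDPS} L. Backes, D. Dragi\v{c}evi\'c, M. Pituk, and L. Singh, ``Weighted shadowing for delay differential equations,'' \textit{Arch. Math.}, vol. 119, 2022.
\bibitem{Thieme} H. R. Thieme, ``Asymptotically autonomous differential equations in the plane,'' \textit{Rocky Mountain J. Math.}, vol. 24, 1994.
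\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel, \textit{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{DGVW} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, and H.-O. Walther, \textit{Delay Equations: Functional-, Complex-, and Nonlinear Analysis}. Springer, 1995.
\bibitem{CHHR} V. Chellaboina, W. M. Haddad, Q. Hui, and J. Ramakrishnan, ``On system state equipartitioning and semistability in network dynamical systems with arbitrary time-delays,'' \textit{Systems Control Lett.}, vol. 57, 2008.
\end{thebibliography}

\end{document}
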